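\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ob}{\bar{\mathcal{O}}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Network-Independent Step Sizes for a\\ Projection-Averaging Distributed Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

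\begin{abstract}
The randomly activated distributed observer of Do and Lee converges when its step size is below a bound that depends on the network. This paper asks when, for a jointly detectable plant, one bound serves all networks. Under exact discretization, this happens if and only if no product of the plant flow and the local orthogonal projectors has spectral radius above one. For nilpotent plants, under exact or forward-Euler discretization, a finite test decides whether every step size serves all networks or none does. For plants without exponential growth (and, for forward Euler, without undamped oscillations), suitable coordinates always give a network-independent bound for up to three agents. For four or more agents, such coordinates exist for all sensors if and only if each imaginary-axis eigenvalue is semisimple or has one Jordan block. Locally computed oblique projectors give such a bound for this whole class of plants and any number of agents.
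\end{abstract}

\section{Introduction}

Consider a plant $\dot x=Ax$, $x\in\R^n$, and its digital implementation with step size $\alpha>0$,
\begin{equation}\label{eq:plant}
x[k+1]=\Phi_\alpha x[k],\quad y_i[k]=C_ix[k],\quad i\in\cN,
\end{equation}
where $\cN:=\{1,\ldots,N\}$ and $N\ge2$. We treat both the exact model $\Phi_\alpha=e^{\alpha A}$ and the forward-Euler model $\Phi_\alpha=I+\alpha A$. Agent $i$ has to recover $x[k]$ from $y_i$ and from estimates that reach it over an unreliable network. In a projection-averaging observer, it corrects its own estimate toward those estimates through the orthogonal projector $P_i$ onto its unobservable subspace.

\subsection{Motivating Example}

A target moves on a line with position $x_1$ and constant velocity $x_2$, and some sensors share a constant bias $x_3$. Four agents measure
\begin{equation}\label{eq:bias}
y_1=x_1,\;\; y_2=x_1+x_3,\;\; y_3=x_3,\;\; y_4=x_2+x_3.
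\end{equation}
Without communication, estimation errors grow at most linearly. One might expect a poor network only to slow the observer down. We show that, for every step size and in every coordinate system, some admissible network makes the errors grow exponentially. If any one agent is removed, suitable coordinates eliminate the problem. It also disappears if agent 4 replaces its projector by a particular oblique one.

\subsection{Distributed Observer}

Several observers handle unstable plants on jointly connected networks by using a decomposition computed from all the matrices $C_i$ \cite{MRBS22,XLWW24}. Projection-based observers avoid this centralized step, because agent $i$ needs only $(C_i,A)$. Their convergence on arbitrarily slow switching networks is known for neutrally stable plants \cite{LH22}. More generally, it is known for plants of at most polynomial growth that satisfy $AP_i=P_iA$ \cite[Th.~3]{KLS26}. This commutativity condition was introduced in \cite{KLS25}, and a change of coordinates enforces it when $A$ is diagonalizable. Do and Lee \cite{DL26} dispense with it for an observer with buffers and random activations. In exchange, they need $\alpha<\bar\alpha$, where $\bar\alpha$ depends on the link and activation statistics. The agents can run that observer without knowing the network, but its step size cannot be certified without this knowledge. We therefore ask: \emph{for which plants and sensors can $\bar\alpha$ be fixed before the network is known?}

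\subsection{Main Contribution}

All results assume joint detectability. Theorem~\ref{thm:test} answers the question for the exact model, and for both models when $A$ is nilpotent. The answer is a condition on products of $e^{tA}$ and the $P_i$. Its sufficiency cannot be obtained by perturbing the case $\alpha=0$, since the plant may evolve arbitrarily far between communications. We obtain a contraction from van der Waerden's theorem instead.

Theorem~\ref{thm:coord} concerns plants whose discretization does not grow exponentially (Assumption~\ref{asm:spec}). It shows that a change of coordinates always gives a network-independent bound for $N\le3$, and it identifies exactly the matrices $A$ for which this remains true for $N\ge4$. Theorem~\ref{thm:obl} shows that the obstruction comes from orthogonality. For the same plants, constant oblique projectors computed from $(C_i,A)$ alone give such a bound for every $N$.

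Section~\ref{sec:design} states these results and Section~\ref{sec:proof} proves them. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:concl} closes with open points.

\textit{Notation:} $\rho(\cdot)$ is the spectral radius, $\mathbb N:=\{1,2,\ldots\}$, and $\langle v_1,\ldots,v_r\rangle$ is a linear span. A product of projectors from $\{P_1,\ldots,P_N\}$ is \emph{complete} if each of them occurs in it.

\section{Distributed Observer Design}\label{sec:design}

Let $\Ob_i$ be the unobservable subspace of $(C_i,A)$, and put $\cS:=\bigcap_i\Ob_i$ and $\cU:=\sum_i\Ob_i$. Let $P_i$ be a projector onto $\Ob_i$. It is orthogonal unless stated otherwise.

\begin{asm}\label{asm:det}
The sensors are jointly detectable, that is, $A|_{\cS}$ is Hurwitz.
\end{asm}

A step size is \emph{regular} if $\Phi_\alpha$ is invertible and each pair $(C_i,\Phi_\alpha)$ has unobservable subspace $\Ob_i$. All small step sizes are regular, and all step sizes are regular if $A$ is nilpotent. Only regular step sizes are considered. Agent $i$ picks any gain $L_i$ such that $\Phi_\alpha-L_iC_i$ induces a Schur map on $\R^n/\Ob_i$.

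We recall the observer of \cite{DL26}. Agent $i$ stores its estimate $\hat x_{i|i}$ and copies $\hat x_{i|j}$ for $j\in\cM_i[k]\setminus\{i\}$, where $\cM_i[0]=\{i\}$. Let $\cN_i[k]$ be its in-neighbors at step $k$, and let $\cM_i^+[k]:=\cM_i[k]\cup\cN_i[k]$. It first computes
\begin{align*}
\hat x_{i|i}[k^+]&=\Phi_\alpha\hat x_{i|i}[k]+L_i(y_i[k]-C_i\hat x_{i|i}[k]),\\
\hat x_{i|j}[k^+]&=\begin{cases}\hat x_{j|j}[k^+],&j\in\cN_i[k],\\ \Phi_\alpha\hat x_{i|j}[k],&\text{for its other copies.}\end{cases}
\end{align*}
If $\Delta_i^k=1$, the agent is \emph{idle}: it keeps these values, and $\cM_i[k+1]=\cM_i^+[k]$. If $\Delta_i^k=0$, it \emph{activates}: it sets $\cM_i[k+1]=\{i\}$ and
\[
\hat x_{i|i}[k+1]=(I-P_i)\hat x_{i|i}[k^+]+P_i\!\!\sum_{j\in\cM_i^+[k]}\!\!\frac{\hat x_{i|j}[k^+]}{|\cM_i^+[k]|}.
\]
Let $\cF_k$ be generated by the links and activations before step $k$. The next definition restates \cite[Assumptions 2--4]{DL26}.

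\begin{defn}
An \emph{admissible network} is a process of links and activations for which there are $\eta,q>0$ and $B\in\mathbb N$ with the following properties.
\begin{enumerate}
\item Given $\cF_k$, the agents activate independently at step $k$, each with probability in $[\eta,1-\eta]$.
\item Given $\cF_{mB}$, the union of the graphs in the block $[mB,(m+1)B-1]$ is strongly connected with probability at least $q$.
\item Given $\cF_{mB}$, the links in that block are independent of the activations in it.
\end{enumerate}
\end{defn}

Write $e_i:=\hat x_{i|i}-x$. The observer \emph{converges} if, from every initial condition, all $e_i[k]$ decay exponentially almost surely. It \emph{diverges} if, from some initial condition, $\limsup_k\max_i\|e_i[k]\|^{1/k}>1$ almost surely.

\begin{defn}
A step size is \emph{universal} if the observer converges on every admissible network.
\end{defn}

The condition that takes the place of commutativity is
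\begin{equation}\label{eq:P}
\rho\big(e^{t_rA}P_{i_r}\cdots e^{t_1A}P_{i_1}\big)\le1 \tag{P}
\end{equation}
for all $r\in\mathbb N$, all $i_l\in\cN$, and all $t_l\ge0$. We also use the decreasing chain in which $\cV_0:=\R^n$ and $\cV_{l+1}$ is the smallest subspace that contains $A\cV_l$ and is invariant under every $P_i$.

\begin{thm}\label{thm:test}
Let Assumption~\ref{asm:det} hold.
\begin{enumerate}
\item If \eqref{eq:P} holds, every regular step size is universal for the exact model.
\item If \eqref{eq:P} fails, then for either model and every sufficiently small $\alpha$, the observer diverges on some admissible network.
\item Let $A$ be nilpotent, and take either model. If $\cV_n=\{0\}$, every step size is universal. Otherwise, for every step size, the observer diverges on some admissible network.
\end{enumerate}
\end{thm}

For the exact model, a network-independent bound therefore exists only when no bound is needed at all. The networks built in parts 2) and 3) choose their links from the past, as the definition permits. In mean square, rare activations are enough to cause instability.

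\begin{prop}\label{prop:ms}
Let Assumption~\ref{asm:det} hold, let $A$ be nilpotent with $\cV_n\ne\{0\}$, and fix either model and any $\alpha$. Suppose all links are always present and the activations are i.i.d.\ with probability $p$. For every sufficiently small $p>0$, some initial condition gives $\limsup_k(\mathbb E\max_i\|e_i[k]\|^2)^{1/k}>1$.
\end{prop}

Orthogonality depends on the coordinates or, equivalently, on the inner product of $\R^n$. Call an inner product \emph{good} if, with the corresponding projectors, all sufficiently small step sizes are universal.

\begin{asm}\label{asm:spec}
No eigenvalue of $A$ has positive real part. For the Euler model, $A$ also has no nonzero eigenvalue on the imaginary axis.
\end{asm}

This assumption loses little. If an excluded eigenvalue is unobservable to some agent, Lemma~\ref{lem:div} below shows that no inner product is good.

\begin{thm}\label{thm:coord}
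Let Assumption~\ref{asm:spec} hold.
\begin{enumerate}
\item For $N\le3$, every jointly detectable family of sensors has a good inner product.
\item Suppose each imaginary-axis eigenvalue of $A$ is semisimple or has geometric multiplicity one. Then one inner product, depending only on $A$, is good for every $N$ and every jointly detectable family.
\item For every other $A$ and every $N\ge4$, there is a jointly observable family for which \eqref{eq:P} fails in every inner product. No inner product is good for this family.
\end{enumerate}
\end{thm}

We now define the oblique projectors. For an eigenvalue $\lambda$ with $\operatorname{Im}\lambda\ge0$, let $X_\lambda\subseteq\R^n$ be its real generalized eigenspace. Put $\K=\R$ if $\lambda$ is real. Otherwise put $\K=\mathbb C$, and identify the complex generalized eigenspace with $X_\lambda$ by $v\mapsto\operatorname{Re}v$. Then $X_\lambda$ is a $\K$-vector space on which $A=\lambda I+J$ with $J$ nilpotent.

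The semisimple part of $A$ is a real polynomial in $A$. Hence the $A$-invariant subspaces of $X_\lambda$ are exactly its $J$-invariant $\K$-subspaces. Also, $\Ob_i=\bigoplus_\lambda(\Ob_i\cap X_\lambda)$.

Give $X_\lambda$ the Hermitian product inherited from $\mathbb C^n$. Let $E_l:=\ker J^l\subseteq X_\lambda$, and define
\begin{equation}\label{eq:obl}
K_{i,\lambda,l}:=E_l\cap\big(E_{l-1}+(\Ob_i\cap E_l)\big)^\perp,\quad l\ge1.
\end{equation}
We will see that $\bigoplus_{\lambda,l}K_{i,\lambda,l}$ is a complement of $\Ob_i$. Let $\tilde P_i$ be the projector onto $\Ob_i$ along this complement. It depends only on $(C_i,A)$.

\begin{thm}\label{thm:obl}
Let Assumption~\ref{asm:det} hold, take either model, and use $\tilde P_i$ in place of $P_i$. For each admissible network there is $\gamma_0\in(0,1)$, independent of $\alpha$, with the following property. The observer converges whenever $\alpha$ is regular, $\Phi_\alpha$ is Schur on the stable subspace of $A$, and $\gamma_0\,\rho(\Phi_\alpha)<1$.

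In particular, under Assumption~\ref{asm:spec}, all sufficiently small step sizes are universal. For the exact model, so are all regular step sizes.
\end{thm}

\section{Proof of Theorems \ref{thm:test}--\ref{thm:obl}}\label{sec:proof}

\subsection{Error Dynamics: Convergence}

In this subsection the projectors may be oblique. Let $X$ be a finite-dimensional space carrying an invertible map $\Phi$ and projectors $P_i$ with $\Phi$-invariant images. The \emph{reduced dynamics} on $X$ is the observer recursion with $L_i=0$, acting on components $u_{i|j}\in P_jX$. Absent copies are ignored and set to zero. Write $\cT_k$ for its one-step map and $\cT(k,s):=\cT_{k-1}\cdots\cT_s$.

We say that $X$ \emph{has rate} $\gamma$ on a network if, almost surely,
\[
\|\cT(k,s)\|\le e^{o(k)}\gamma^{k-s}\quad\text{for all }0\le s\le k,
\]
where the term $o(k)$ may be random but does not depend on $s$.

\begin{lem}\label{lem:chain}
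Let $\{0\}=F_0\subseteq\cdots\subseteq F_m$ be subspaces of $\R^n$ that are invariant under $\Phi_\alpha$ and all $P_i$, with $F_m\supseteq\cU$. If every $F_l/F_{l-1}$ has a rate below one on an admissible network, the observer converges on that network.
\end{lem}

\begin{proof} See Appendix~\ref{app:chain}. \end{proof}

\begin{lem}\label{lem:contr}
Suppose $X$ has a norm in which $\|\Phi\|\le1$ and $\|P_i\|\le1$ for all $i$. Suppose also that $\|\Phi\|<1$, or that no complete product has eigenvalue $1$. Then $X$ has a rate below one on every admissible network.
\end{lem}

\begin{proof} See Appendix~\ref{app:contr}. \end{proof}

Lemma~\ref{lem:contr} is the main step. Its norm need not be strictly convex, so the equality-case argument in \cite[App.~III]{DL26} does not apply.

We use two standard facts. First, a vector fixed by a product of orthogonal projectors is fixed by every factor. Let $\cS\subseteq F\subseteq F'$, where $F$ and $F'$ are invariant under orthogonal projectors $P_i$. These act on $F'/F$ as they do on $F'\cap F^\perp\subseteq\cS^\perp$. Therefore
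\begin{equation}\label{eq:nofix}
\text{no complete product has eigenvalue $1$ on } F'/F.
\end{equation}

Second, let $\Sigma\ni I$ be a semigroup of linear maps on $X$, with real span $\mathfrak A$. The set
\[
\fR:=\{Y\in\mathfrak A:\tr(YM)=0\text{ for all }M\in\Sigma\}
\]
is a two-sided ideal of $\mathfrak A$. Its elements are nilpotent, because all their powers have trace zero. By Levitzki's theorem, a semigroup of nilpotent matrices is strictly triangular in some basis \cite{RR00}. Hence
\begin{equation}\label{eq:rad}
\fR^{\dim X}=\{0\}.
\end{equation}

\subsection{Error Dynamics: Divergence}

Here the projectors are orthogonal. Passing to $\R^n/\cS\cong\cS^\perp$ keeps them orthogonal, and divergence in the quotient implies divergence in $\R^n$. We therefore assume $\cS=\{0\}$ in this subsection.

Errors that start in $\cZ:=\prod_i\Ob_i$ remain there. Let $\bPhi$ and $\mathbf A$ act on $\cZ$ componentwise by $\Phi_\alpha$ and $A$. For $i\ne j$, let $R_{ij}$ replace the component $z_i$ by $P_iz_j$, and put $W_{ij}:=(I+R_{ij})/2$.

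Suppose all buffers are empty and all agents activate. A step without links then acts by $\bPhi$, and a step with the single link $j\to i$ acts by $W_{ij}\bPhi$. We call a finite product of these matrices a \emph{schedule}.

\begin{lem}\label{lem:div}
If some schedule has spectral radius above one, the observer diverges on an admissible network with $B=1$ and i.i.d.\ activations.
\end{lem}

\begin{proof} See Appendix~\ref{app:div}. \end{proof}

To relate schedules to \eqref{eq:P}, put $\iota x:=(P_1x,\ldots,P_Nx)$ and $\Gamma_j:=\prod_{i\ne j}R_{ij}$. Then $\Gamma_jz=\iota z_j$, so
\begin{equation}\label{eq:int}
\Gamma_je^{t\mathbf A}\iota=\iota\,e^{tA}P_j,\qquad \Gamma_j\bPhi^m\iota=\iota\,\Phi_\alpha^mP_j.
\end{equation}

\subsection{The Product Condition: Theorem~\ref{thm:test}}

\emph{Part 1).} Let $\Sigma$ be the semigroup on $\cU$ generated by the $P_i$ and by $e^{tA}$, $t\ge0$. Every element of $\Sigma$ has spectral radius at most one. For words containing a projector, this follows from \eqref{eq:P} by a cyclic shift. For the others, it follows from $\rho(e^{tA}|_\cU)=\max_i\rho(e^{tA}P_i)$.

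Take a maximal chain of $\Sigma$-invariant subspaces from $\cS$ to $\cU$, and let $X$ be one of its successive quotients. Form $\mathfrak A$ and $\fR$ for the action on $X$. The invariant subspace $\fR X$ is proper by \eqref{eq:rad}, so maximality gives $\fR=\{0\}$.

Choose a basis $M_1,\ldots,M_d$ of $\mathfrak A$ from $\Sigma$. The linear map $Y\mapsto(\tr YM_l)_l$ is injective on $\mathfrak A$, and its entries are bounded by $n$ on $\Sigma$. Thus $\Sigma$ is bounded on $X$. In the norm $\sup_{M\in\Sigma}\|Mx\|$, the maps $e^{\alpha A}$ and $P_i$ are nonexpansive. By \eqref{eq:nofix}, Lemma~\ref{lem:contr} applies to $X$.

On $\cS$ we have $P_i=I$, and $\|e^{\alpha A}\|<1$ in a quadratic Lyapunov norm. So Lemma~\ref{lem:contr} applies there too, and Lemma~\ref{lem:chain} gives convergence.

\emph{Part 2).} Every product in \eqref{eq:P} has spectral radius at most one on $\cS$. Hence \eqref{eq:P} also fails on $\R^n/\cS$, and we may assume $\cS=\{0\}$. Let $x$ be a complex eigenvector of a violating product, with eigenvalue $\mu$ and $|\mu|>1$. Then $P_{i_1}x\ne0$, so $\iota x\ne0$. By \eqref{eq:int}, $\mu$ is an eigenvalue of
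\[
\Gamma_{i_r}e^{t_r\mathbf A}\cdots\Gamma_{i_1}e^{t_1\mathbf A}.
\]
Since $R_{ij}$ is idempotent, $W_{ij}^m\to R_{ij}$ as $m\to\infty$. Fix $m$ so large that replacing each $R_{ij}$ by $W_{ij}^m$ leaves the spectral radius above one. Next replace each $W_{ij}$ by $W_{ij}\bPhi$, and each $e^{t_l\mathbf A}$ by $\bPhi^{\lfloor t_l/\alpha\rfloor}$. The result is a schedule. For either model, it tends to the preceding matrix as $\alpha\to0$. Lemma~\ref{lem:div} therefore applies for all small $\alpha$.

\emph{Part 3).} Here $\cS=\{0\}$. If $\cV_n=\{0\}$, the $\cV_l$ form an invariant chain, and $\Phi_\alpha=I$ on each successive quotient. Convergence follows from \eqref{eq:nofix} and Lemmas~\ref{lem:chain} and~\ref{lem:contr}.

Now let $\cV_n\ne\{0\}$. Since $\Phi_\alpha-I$ is nilpotent,
\begin{equation}\label{eq:poly}
\tr\big(\Phi_\alpha^{m_r}P_{i_r}\cdots\Phi_\alpha^{m_1}P_{i_1}\big)
\end{equation}
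is a polynomial in the integers $m_l\ge0$. We claim that it is nonconstant for some $i_1,\ldots,i_r$.

Otherwise, multiplication by $\Phi_\alpha$ preserves the trace of every word in $\Phi_\alpha$ and the $P_i$. For the semigroup of these words, this means $\Phi_\alpha-I\in\fR$. In both models, $\Phi_\alpha-I$ is $A$ times an invertible polynomial in $A$, so $(\Phi_\alpha-I)\cV_l=A\cV_l$. Induction gives $\cV_l\subseteq\fR^l\R^n$, which contradicts \eqref{eq:rad}.

By \eqref{eq:int} and cyclicity of the trace, \eqref{eq:poly} equals $\tr(\Gamma_{i_r}\bPhi^{m_r}\cdots\Gamma_{i_1}\bPhi^{m_1})$. Expand this using $R_{ij}=2W_{ij}-I$. Each term is obtained, by setting some exponents to zero, from a polynomial
\[
\tr(G_s\bPhi^{n_s}\cdots G_1\bPhi^{n_1}),\qquad G_l\in\{I\}\cup\{W_{ij}\}.
\]
One of these polynomials is nonconstant, and hence unbounded on $\mathbb N^s$. So some schedule has spectral radius above one, and Lemma~\ref{lem:div} applies. \hfill$\square$

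Proposition~\ref{prop:ms} is proved in Appendix~\ref{app:ms}.

\subsection{Coordinate Selection: Theorem~\ref{thm:coord}}

Fix an imaginary-axis eigenvalue $\lambda$, and put $U_i:=\Ob_i\cap X_\lambda$. Joint detectability gives $\bigcap_iU_i=\{0\}$. Call a decomposition $X_\lambda=X_1\oplus\cdots\oplus X_m$ into $\K$-subspaces \emph{adapted} if, for all $l$ and $i$,
\[
JX_l\subseteq X_1+\cdots+X_{l-1},\qquad U_i=\textstyle\bigoplus_l(U_i\cap X_l).
\]

Suppose every such $X_\lambda$ has an adapted decomposition. Declare all the pieces, together with the stable subspace of $A$, mutually orthogonal. On each piece use the real part of a Hermitian product. On the stable subspace use an inner product in which $A+A^\top\prec0$.

The $P_i$ are then block diagonal, and the partial sums of the blocks form an invariant chain. On the stable subspace, $\|\Phi_\alpha\|<1$ for small $\alpha$. On every other quotient, $\Phi_\alpha$ is a scalar of modulus one, by Assumption~\ref{asm:spec}. The projectors there are orthogonal and have no common nonzero fixed vector. By Lemmas~\ref{lem:chain} and~\ref{lem:contr}, the inner product is good.

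\emph{Part 1).} It remains to apply the next lemma, with $U_3=\{0\}$ if $N=2$.

\begin{lem}\label{lem:three}
Let $J$ be nilpotent on a finite-dimensional $\K$-space $X$. If $U_1,U_2,U_3$ are $J$-invariant and $U_1\cap U_2\cap U_3=\{0\}$, then $X$ has an adapted decomposition.
\end{lem}

\begin{proof} See Appendix~\ref{app:three}. \end{proof}

\emph{Part 2).} If $J=0$, take $X_\lambda$ as a single piece. If $J$ is one Jordan block, take the lines of a Jordan basis. In that case the only invariant subspaces are the $\ker J^l$. Both decompositions are adapted whatever the sensors are.

\emph{Part 3).} Some imaginary-axis eigenvalue has $J\ne0$ and $\dim_\K\ker J\ge2$. Choose independent $b_1,b_2,b_3\in X_\lambda$ with $Jb_2=b_1$ and $Jb_1=Jb_3=0$. With spans taken over $\K$, let
\begin{equation}\label{eq:four}
\begin{aligned}
\Ob_1&=\langle b_3\rangle,&\Ob_2&=\langle b_3-b_1\rangle,\\
\Ob_3&=\langle b_1,b_2\rangle,&\Ob_4&=\langle b_1,b_2-b_3\rangle,
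\end{aligned}
\end{equation}
and $\Ob_i=\{0\}$ for $i>4$. These subspaces are $A$-invariant, so any $C_i$ with $\ker C_i=\Ob_i$ realizes them. We have $\cS=\{0\}$ and $\cU=\langle b_1,b_2,b_3\rangle$.

Suppose \eqref{eq:P} holds in some inner product. Let $\Sigma$ be the semigroup on $\cU$ generated by the $P_i$ and the $e^{tA}$. As before, its traces are bounded. There are arbitrarily large $t$ with $e^{\lambda t}=1$, and for these, $e^{tA}=I+tJ$ on $\cU$. Thus $\tr M+t\tr(JM)$ is bounded for each $M\in\Sigma$, which gives $J\in\fR$.

By \eqref{eq:rad}, $V:=\fR\,\cU$ is a proper subspace of $\cU$. It contains $b_1$ and is invariant under $A$ and the $P_i$. In particular, it is a $\K$-subspace. Since $b_1\in\Ob_1+\Ob_2$, at least one of $P_1b_1$ and $P_2b_1$ is nonzero. Hence $b_3\in V$, and so $V=\langle b_1,b_3\rangle$.

Take a nonzero $v\in V$ orthogonal to $\langle b_1\rangle$. For $i=3,4$, the vector $P_iv$ lies in $V\cap\Ob_i=\langle b_1\rangle$. It is therefore orthogonal to $v$, which forces $P_iv=0$. So $v$ is orthogonal to $\Ob_3+\Ob_4=\cU$, although $v\in\cU$. This contradiction shows that \eqref{eq:P} fails, and part 2) of Theorem~\ref{thm:test} applies. \hfill$\square$

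\subsection{Oblique Projectors: Theorem~\ref{thm:obl}}

Fix $\lambda$ and $i$, and write $K_l:=K_{i,\lambda,l}$. We claim that
\begin{equation}\label{eq:split}
E_l=(\Ob_i\cap E_l)\oplus K_1\oplus\cdots\oplus K_l.
\end{equation}
This is trivial for $l=0$. If it holds for $l-1$, then $K_1\oplus\cdots\oplus K_{l-1}$ meets $\Ob_i$ trivially, and its sum with $\Ob_i\cap E_l$ is $E_{l-1}+(\Ob_i\cap E_l)$. Adding the orthogonal complement \eqref{eq:obl} gives \eqref{eq:split}.

Thus $\tilde P_i$ is well defined, is $\K$-linear on $X_\lambda$, and preserves every $E_l$. On $E_l/E_{l-1}\cong E_l\cap E_{l-1}^\perp$, it induces the \emph{orthogonal} projector onto the image of $\Ob_i\cap E_l$. On the same quotient, $\Phi_\alpha$ is the scalar $\mu=e^{\alpha\lambda}$ or $\mu=1+\alpha\lambda$.

If $\operatorname{Re}\lambda<0$, then $|\mu|<1$ by hypothesis, and Lemma~\ref{lem:contr} applies. Let $\operatorname{Re}\lambda\ge0$, and suppose the class of $x\in E_l$ is fixed by all the induced projectors. Then $x\in\Ob_i+E_{l-1}$ for every $i$. Applying $J^{l-1}$ gives
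\[
J^{l-1}x\in\cS\cap X_\lambda=\{0\},
\]
so $x\in E_{l-1}$. Hence no complete product has eigenvalue $1$ on this quotient.

With $\Phi=I$, Lemma~\ref{lem:contr} gives a rate $\gamma_0<1$ common to these finitely many quotients. It does not depend on $\alpha$. Restoring $\Phi=\mu$ multiplies $\cT(k,s)$ by $\mu^{k-s}$, so the rate becomes $|\mu|\gamma_0<1$. Concatenate the chains $(E_l)$ over all $\lambda$ and apply Lemma~\ref{lem:chain}.

Under Assumption~\ref{asm:spec}, $\rho(\Phi_\alpha)\le1$ and the Schur condition hold for small $\alpha$. For the exact model they hold for every $\alpha$. \hfill$\square$

\subsection{Comparison with \cite{DL26} and \cite{KLS26}}

If $AP_i=P_iA$ and no eigenvalue of $A$ has positive real part, \eqref{eq:P} holds, because each product splits into two commuting factors of spectral radius at most one. The converse fails. For example, a nonzero proper invariant subspace of a single nilpotent Jordan block has no invariant complement. Commutativity is then impossible in any coordinates, yet part 2) of Theorem~\ref{thm:coord} applies. On the other hand, part 3) shows that the dependence of $\bar\alpha$ on the network in \cite{DL26} is unavoidable even for some plants of linear growth.

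The projectors $\tilde P_i$ can also serve as coupling matrices in the continuous-time observer of \cite{KLS26}. Its error system on $\prod_i\Ob_i$ then becomes block triangular with bounded coefficients. Each diagonal block is a commutative system with orthogonal projectors, so \cite[Th.~3]{KLS26} applies block by block. This gives exponential convergence without commutativity, for jointly detectable plants of at most polynomial growth on uniformly jointly strongly connected networks.

The change between $N=3$ and $N=4$ reflects a classical fact: triples of subspaces have finitely many indecomposable types, whereas quadruples do not \cite{GP72}. That fact suggested Theorem~\ref{thm:coord}, although the proof does not use the classification. The trace argument for boundedness is standard for matrix semigroups \cite{RR00}.

\section{Examples}\label{sec:ex}

\emph{Target with bias.} The sensors \eqref{eq:bias} realize \eqref{eq:four} with $b_1,b_2,b_3$ the standard basis. In the given coordinates,
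\[
\rho(e^{tA}P_4P_2)=(3+t)/4,
\]
so \eqref{eq:P} fails for $t>1$. The projector $P_4$ turns a bias error into a velocity error, and the plant integrates it while the agents wait.

By the proof of Theorem~\ref{thm:coord}, \eqref{eq:P} fails in all other coordinates too. Parts 2) and 3) of Theorem~\ref{thm:test} then show that no step size is universal in any coordinates. Any three of the sensors are jointly observable, so they have a good inner product. Finally, \eqref{eq:obl} gives $\tilde P_i=P_i$ for $i\le3$ and
\[
\tilde P_4x=(x_1,\,x_2,\,-x_2)^\top .
\]
After this one change, every step size is universal in both models.

\emph{The plant simulated in \cite[Sec.~IV]{DL26}.} This plant has $A^2=-I$ and violates commutativity. With $G:=-\left[\begin{smallmatrix}1&0\\5&1\end{smallmatrix}\right]$ and $v,w\in\R^2$, its unobservable subspaces are
\[
\Ob_1=\{(Gv,v)\},\quad \Ob_3=\{(G^\top v,v)\},
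\]
and $\Ob_2=\Ob_4=\{(w,0)\}$. The flow rotates $v$ and $w$. Use the norm $\|v\|$ on $\Ob_1$ and $\Ob_3$, and the norm $\|w\|/\sqrt{29}$ on $\Ob_2$.

Both singular values of $G$ satisfy $\sigma+\sigma^{-1}=\sqrt{29}$. Hence the projections from $\Ob_2$ to $\Ob_1$ and to $\Ob_3$ have norm $1$. The reverse projections have norm $\|G\|/\sqrt{29}<1$. The projection from $\Ob_1$ to $\Ob_3$ has matrix
\[
(I+GG^\top)^{-1}(I+G^2)=\frac1{29}\begin{bmatrix}4&-10\\10&4\end{bmatrix},
\]
of norm $2/\sqrt{29}$, and the reverse one has the transposed matrix. Thus \eqref{eq:P} holds in the original coordinates.

For the exact model, every $\alpha\notin\pi\mathbb Z$ is therefore universal. For the Euler model, $\rho(\bPhi)=\sqrt{1+\alpha^2}$, so no step size is universal by Lemma~\ref{lem:div}. In that example, the need for a small step comes from the Euler scheme rather than from the failure of commutativity.

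\section{Conclusion}\label{sec:concl}

For the exact model, \eqref{eq:P} characterizes the jointly detectable systems whose step size can be fixed without knowing the network. Under Assumption~\ref{asm:spec}, coordinates can always secure this property for three agents but not always for four, while local oblique projectors secure it for any number. Two points remain open. For the Euler model with general $A$, \eqref{eq:P} is necessary but not sufficient, and we have no exact criterion. Also, the proof of Lemma~\ref{lem:contr} gives no usable estimate of the convergence rate.

\appendices

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

We follow the error splitting of \cite[Lemmas 1 and 2]{DL26}. Put $Q_i:=I-P_i$. Activation does not change $e_i$ modulo $\Ob_i$. Hence $Q_ie_i[k^+]=Q_ie_i[k+1]$, and this sequence decays exponentially by the choice of $L_i$.

Let $u_{i|i}:=P_ie_i$. A copy last refreshed at step $\tau$ has error $u_{i|j}[k]+r_{i|j}[k]$, where
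\begin{align*}
u_{i|j}[k]&:=\Phi_\alpha^{k-\tau-1}P_je_j[\tau^+]\in\Ob_j,\\
r_{i|j}[k]&:=\Phi_\alpha^{k-\tau-1}Q_je_j[\tau^+].
\end{align*}
An agent stays idle for $a$ given consecutive steps with probability at most $(1-\eta)^a$. By the Borel--Cantelli lemma, $k-\tau=O(\log k)$ almost surely. So $r_{i|j}[k]$ also decays exponentially.

Moreover, $e_j[k^+]=\Phi_\alpha u_{j|j}[k]+(\Phi_\alpha-L_jC_j)Q_je_j[k]$. The collection $\xi$ of all $u_{i|j}$ therefore satisfies
\[
\xi[k+1]=\cT_k\xi[k]+d[k],
\]
where $d[k]$ decays exponentially almost surely.

The maps $\cT_k$ take finitely many values. They are block triangular with respect to the chain, and their diagonal blocks are the reduced dynamics on the quotients. A block of rate $\gamma<1$ with input $O(\beta^k)$, $\beta<1$, has state bounded by $e^{o(k)}\sum_{s\le k}\gamma^{k-s}\beta^s$. This decays exponentially. Induction from the top quotient downward completes the proof. \hfill$\square$

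\section{Proof of Lemma~\ref{lem:contr}}\label{app:contr}

Measure a state by the largest norm of its components. Then $\|\cT_k\|\le\|\Phi\|$, which settles the case $\|\Phi\|<1$. Assume now that no complete product has eigenvalue $1$.

As in \cite{DL26}, let $\mathcal H_m$ be the event that block $m$ has a strongly connected union graph and that every agent activates at its last step and at no other. Its probability given $\cF_{mB}$ is at least $q\eta^{NB}$. One such block empties all buffers. If $T$ further such blocks follow, with union graphs $\mathcal G_1,\ldots,\mathcal G_T$, they act by
\begin{equation}\label{eq:block}
z_i[t]=\frac1{|\mathcal I_i^t|}\sum_{j\in\mathcal I_i^t}P_i\Psi z_j[t-1],\qquad \Psi:=\Phi^B.
\end{equation}
Here $z_i[0]\in P_iX$, and $\mathcal I_i^t$ consists of $i$ and its in-neighbors in $\mathcal G_t$.

Let $\nu:=\dim X$, $b:=\nu^2+1$, and $K:=\nu N^2b$. Van der Waerden's theorem \cite{vdW27} states that, for a fixed number of colors and $T$ large enough, every coloring of $\{1,\ldots,T\}$ contains a monochromatic arithmetic progression with $K$ terms. Fix such a $T$, taking the strongly connected graphs on $\cN$ as colors. We claim that $z[0]\mapsto z[T]$ has norm below one for every graph sequence.

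Suppose not. Then $\|z_a[T]\|=1$ for some agent $a$ and some $z[0]$ of norm one. Choose a functional $f$ of norm one with $f(z_a[T])=1$. Expand \eqref{eq:block} over routes, as in \cite{MLM15}. With $P_j^{(t)}:=\Psi^{-t}P_j\Psi^t$, the vector $z_a[T]$ is a convex combination, with positive weights, of all vectors
\[
\Psi^TP_{j_T}^{(T)}\cdots P_{j_1}^{(1)}z_{j_0}[0],\qquad j_T=a,\quad j_{t-1}\in\mathcal I_{j_t}^t.
\]
Each of them equals $P_{j_T}\Psi\cdots P_{j_1}\Psi z_{j_0}[0]$ and has norm at most one. So $f$ takes the value $1$ on all of them.

Every $P_j^{(t)}$ is a projector onto $P_jX$, so a factor with $j_t=j_{t-1}$ may be deleted. Put $g:=f\circ\Psi^T$. We obtain
\begin{equation}\label{eq:route}
g\big(P_{i_r}^{(t_r)}\cdots P_{i_1}^{(t_1)}z_a[0]\big)=1
\end{equation}
whenever $r\ge0$, $1\le t_1<\cdots<t_r\le T$, $i_0=i_r=a$, and each $i_{l-1}\to i_l$ is a link of $\mathcal G_{t_l}$.

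Choose a progression $t_0+d,\ldots,t_0+Kd$ along which the graph is the same. This graph has a closed walk from $a$ through all agents, of some length $h\le N^2$. For $0\le s\le\nu$, let $i_0,\ldots,i_r$ traverse this walk $s$ times, so that $r=sh$. For $m\in\mathbb Z^r$ define
\[
\phi(m):=g\big(P_{i_r}^{(t_0+m_rd)}\cdots P_{i_1}^{(t_0+m_1d)}z_a[0]\big)-1.
\]
Since $rb\le K$, \eqref{eq:route} gives $\phi(m)=0$ whenever $(l-1)b<m_l\le lb$ for all $l$.

Let $\chi$ be the characteristic polynomial of the invertible map $Y\mapsto\Psi^{-d}Y\Psi^d$ on $\nu\times\nu$ matrices. In each variable, $\phi$ satisfies the linear recurrence with polynomial $(\zeta-1)\chi(\zeta)$. This recurrence has order $b$ and can be run in both directions, because $\chi(0)\ne0$. Extending in one variable at a time, we find that $\phi$ vanishes on all of $\mathbb Z^r$.

At $m=0$, this reads
\[
g(M^sz_a[0])=1,\qquad M:=\Psi^{-t_0}P_{i_h}\cdots P_{i_1}\Psi^{t_0},
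\]
for $s=0,\ldots,\nu$. By the Cayley--Hamilton theorem, the characteristic polynomial of $M$ vanishes at $1$. But $M$ is similar to a complete product. This contradiction proves the claim.

There are finitely many graph sequences of length $T$, so the norms in the claim are at most some $\theta\in(0,1)$. Divide the blocks into consecutive groups of $T+1$. Call a group successful if $\mathcal H_m$ holds for each of its blocks. Given the past, this has probability at least $(q\eta^{NB})^{T+1}$.

By the strong law for bounded martingale differences, almost surely $[s,k)$ contains at least $c(k-s)-o(k)$ successful groups, uniformly in $s\le k$. Here $c>0$ is deterministic. Each successful group contracts by $\theta$, and no step expands. Thus $X$ has rate $\theta^c$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:div}}\label{app:div}

Let $\pi$ be an $N$-cycle on $\cN$, viewed as the ring with links $\pi(i)\to i$. For $D\subseteq\cN$, put
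\[
W_{\pi,D}:=I+\textstyle\sum_{i\in D}(W_{i\pi(i)}-I).
\]
This map is invertible. Indeed, a vector in its kernel has $z_i=0$ for $i\notin D$ and $z_i=-P_iz_{\pi(i)}$ for $i\in D$. So $\|z_i\|\le\|z_{\pi(i)}\|$ for all $i$, and all these norms are equal. If $D\ne\cN$, they are zero. If $D=\cN$, then $z_i=-z_{\pi(i)}$ for all $i$, and so $z_i\in\cS=\{0\}$.

Take a maximal chain of subspaces of $\cZ$ that are invariant under all schedules. Its members are also invariant under $\bPhi^{-1}$, and hence under every $W_{\pi,D}$. Let $Y$ be a successive quotient on which the given schedule has spectral radius above one, and fix a norm on $Y$.

The vectors of $Y$ with bounded orbit under all schedules form a proper invariant subspace. By maximality it is $\{0\}$. By compactness of the unit sphere, there is $T$ such that every $y\ne0$ has a schedule $M_y$ of at most $T$ steps with $\|M_yy\|\ge2\|y\|$. By invertibility, there is $c$ such that every $W_{\pi,D}\bPhi$ changes $\log\|y\|$ by at most $c$ in absolute value.

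Start from an error that represents a nonzero vector of $Y$. Let each agent be idle with probability $\varepsilon$ at each step, independently. The links are generated in rounds, each of which starts with empty buffers.

A round that starts at $y$ tries to play the steps of $M_y$. Before each step, fix a ring containing the planned link, if there is one, and any ring otherwise. With probability $\varepsilon$, decided by an independent coin, use the whole ring in place of the planned graph. The round \emph{fails} if this happens or if some agent is idle at that step. After a failure, use the same ring at every following step, up to and including the first one at which all agents activate. The round then ends with empty buffers.

Given the past, each graph is strongly connected with probability at least $\varepsilon$, and it is independent of the current activations. So the network is admissible with $B=1$. At each step, an agent holds at most one copy, received at that step from its predecessor in the current ring. Every step therefore acts by some $W_{\pi,D}\bPhi$.

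A round fails with probability at most $T(N+1)\varepsilon$. After a failure, it continues for a geometric time with mean $(1-\varepsilon)^{-N}$, which is at most $2$ for small $\varepsilon$. The conditional mean increment of $\log\|y\|$ over a round is thus at least
\[
\log2-T(N+1)\varepsilon\,\big(\log2+c(T+2)\big).
\]
This is positive for small $\varepsilon$. The increments and the round lengths have bounded conditional second moments. By the martingale strong law, $\log\|y\|$ grows at least linearly in the number of rounds, while the elapsed time grows at most linearly. Hence the observer diverges. \hfill$\square$

\section{Proof of Lemma~\ref{lem:three}}\label{app:three}

It suffices to find, when $X\ne\{0\}$, a nonzero projector $\Theta$ with $J\Theta=0$ and $\Theta U_i\subseteq U_i$ for all $i$. Indeed, put $X_1:=\Theta X$. On $\ker\Theta\cong X/X_1$, the map $(I-\Theta)J$ is nilpotent and preserves the subspaces $U_i\cap\ker\Theta$. Induction on the dimension supplies the remaining pieces. There are three cases.

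\emph{Two of the subspaces intersect nontrivially,} say $U_1$ and $U_2$. Take $0\ne v\in U_1\cap U_2\cap\ker J$. Then $v\notin U_3$. Put $\Theta x:=\varphi(x)v$, where the functional $\varphi$ vanishes on $U_3$ and $\varphi(v)=1$.

\emph{The sum $U_1+U_2+U_3$ is direct.} If all $U_i$ are zero, project onto any line in $\ker J$. Otherwise assume $U_1\ne\{0\}$, and take $0\ne v\in U_1\cap\ker J$. Use the same formula, with $\varphi$ vanishing on $U_2+U_3$.

\emph{The pairwise intersections are trivial and the sum is not direct.} The space
\[
\Lambda:=\{(w_1,w_2,w_3):w_i\in U_i,\ w_1+w_2+w_3=0\}
\]
is nonzero and $J$-invariant. Choose $0\ne v=(v_1,v_2,v_3)\in\Lambda$ with all $Jv_i=0$, and a functional $\varphi$ on $\Lambda$ with $\varphi(v)=1$. Each coordinate map $\Lambda\to U_i$ is injective. So there are functionals $\varphi_i$ on $U_i$ with $\varphi_i(w_i)=\varphi(w)$ for all $w\in\Lambda$. For $x_i\in U_i$, define
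\[
\Theta(x_1+x_2+x_3):=\textstyle\sum_i\varphi_i(x_i)v_i.
\]
This is well defined, because $w\in\Lambda$ gives $\varphi(w)(v_1+v_2+v_3)=0$. Extend $\Theta$ by zero on a complement of $U_1+U_2+U_3$. Then $\Theta v_i=v_i$ and $\Theta U_i\subseteq\langle v_i\rangle$, so $\Theta$ has the required properties. \hfill$\square$

\section{Proof of Proposition~\ref{prop:ms}}\label{app:ms}

All copies are refreshed at every step. The error on $\cZ$ is therefore driven by i.i.d.\ matrices $W_D\bPhi$, where $D$ is the set of activating agents. The map $W_D$ replaces $z_i$ by $N^{-1}P_i\sum_jz_j$ for each $i\in D$. Let $M_k$ be the product of the first $k$ matrices, and write $W_i:=W_{\{i\}}$.

Only the $i$th block row of $I-W_i$ is nonzero, and its $j$th block is $(\delta_{ij}-1/N)P_i|_{\Ob_j}$. Hence
\[
\tr\big(\bPhi^{m_r}(I-W_{i_r})\cdots\bPhi^{m_1}(I-W_{i_1})\big)
\]
is a nonzero multiple of \eqref{eq:poly}. Choose the indices so that \eqref{eq:poly} is nonconstant, and expand the product. Powers of $\bPhi$ have constant trace, so there is a nonconstant polynomial of the form
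\[
\psi(m)=\tr(W_{j_s}\bPhi^{m_s}\cdots W_{j_1}\bPhi^{m_1}),\qquad s\ge1.
\]

Let $T:=\lceil1/p\rceil$, $m\in\{1,\ldots,T\}^s$, and $k:=\sum_lm_l$. Consider the event that the only activations before step $k$ are those of agent $j_l$ at step $m_1+\cdots+m_l-1$, for $l=1,\ldots,s$. On this event, $\tr M_k=\psi(m)$. Its probability is at least $p^s(1-p)^{NsT}\ge cT^{-s}$, where $c>0$ does not depend on small $p$. Different $m$ with the same sum give disjoint events.

Put $\mathcal L:=\mathbb E[M_1\otimes M_1]$, so that $\tr\mathcal L^k=\mathbb E[(\tr M_k)^2]$. For small $p$,
\[
\sum_{k=1}^{sT}\tr\mathcal L^k\ge cT^{-s}\sum_m\psi(m)^2\ge c'T^2
\]
with $c'>0$, because $\deg\psi\ge1$. If $\rho(\mathcal L)\le1$, the left side is at most $sT(\dim\cZ)^2$. So $\rho(\mathcal L)>1$ for all small $p$. Finally, $\mathbb E\|M_k\|^2\ge\|\mathcal L^k\|\ge\rho(\mathcal L)^k$. Some vector in a basis of $\cZ$ therefore gives the required initial condition. \hfill$\square$

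\end{document}
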